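\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\TQ}{\textsc{TurboQuant}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vs}{\bm{s}}
\newcommand{\ve}{\bm{e}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dmse}{D_{\mathtt{mse}}}
\newcommand{\Dprod}{D_{\mathtt{prod}}}

\title{The Distortion Rate of TurboQuant:\\ An Elementary Proof for Every Bit-width and Dimension}
\author{Claude}
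\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\TQ compresses a unit vector by rotating it at random and rounding each coordinate with an optimal $b$-bit scalar quantizer. The main theorem of Zandieh, Daliri, Hadian and Mirrokni bounds its mean-squared error by $\frac{\sqrt3\pi}{2}\cdot4^{-b}$. Their argument combines a Gaussian approximation, numerical optimization for $b\le4$, and the asymptotic Panter--Dite formula for $b>4$. We prove the bound in about a page of calculus, with the same constant, for all bit-widths and dimensions at once. Conditioning on the length of a Gaussian vector reduces the problem to one standard normal variable. For that variable, the error on each cell of the classical companding quantizer is at most the integral of $u^2+\kappa u^3$ over a symmetric interval, so the cubic term cancels. The proof of the bound has no limits, tail estimates, case distinctions or numerics, and it quotes no result of quantization theory. The values for small bit-widths and the inner product guarantee follow quickly.
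\end{abstract}

\section{Introduction}

Vector quantization replaces a real vector by a short bit string from which it can be approximately recovered. The subject goes back to Shannon's theory of lossy source coding~\cite{shannon}. It is now used to shrink the key-value caches of language models, the indices of vector databases, and the gradients exchanged in distributed training. These applications favor quantizers that can be fixed before any data is seen.

The \TQ algorithm of Zandieh, Daliri, Hadian and Mirrokni~\cite{tq} is such a quantizer. Their main theorem \cite[Theorem~1]{tq} states that, with $b$ bits per coordinate, every unit vector is recovered with mean-squared error (MSE) at most $\frac{\sqrt3\pi}{2}\cdot4^{-b}$. Reducing this to a question about one coordinate is immediate. All of the difficulty is in bounding the error of the best scalar quantizer, and for this~\cite{tq} appeals to high-resolution quantization theory. We replace that theory by two elementary inequalities for the Gaussian density.

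\subsection{Problem Definition}

A quantizer of bit-width $b$ encodes a point $\vx$ of the unit sphere $\Sph\subset\RR^d$ by $bd$ bits and decodes these to a vector $\tilde\vx\in\RR^d$. The encoder and decoder may share randomness. For a fixed input $\vx$ and a fixed query $\vy\in\RR^d$, the two distortions of interest are
\begin{align*}
\textbf{(MSE)}\qquad &\Dmse:=\E\norm{\vx-\tilde\vx}^2,\\
\textbf{(inner product error)}\qquad &\Dprod:=\E\,\ip{\vy}{\vx-\tilde\vx}^2,
\end{align*}
where only the quantizer is random. Our task is to bound them for the algorithms of~\cite{tq}, which we leave unchanged.

\subsection{Related Work}

\paragraph{High-resolution theory.}
Bennett~\cite{bennett} analyzed \emph{companders}, which apply a monotone map and then quantize uniformly. Panter and Dite~\cite{pd} found that for a density $f$ the levels should be distributed in proportion to $f^{1/3}$, and that $N$ levels then give an error of about
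\begin{equation}\label{eq:pd}
\frac1{12N^2}\Big(\int f^{1/3}\Big)^3 .
\end{equation}
This is a theorem in the limit $N\to\infty$, under a moment condition~\cite{bw,gl}. For fixed $N$ it is not an upper bound in general: if $f$ consists of $N+1$ separated bumps of shrinking width, then \eqref{eq:pd} tends to zero while the optimal error does not. Lloyd~\cite{lloyd} and Max~\cite{max} computed optimal Gaussian quantizers numerically.

\paragraph{Quantization after a random rotation.}
Random rotation followed by scalar quantization appears before \TQ in DRIVE~\cite{drive}, EDEN~\cite{eden} and RaBitQ~\cite{rabitq}. Ben-Basat et al.~\cite{note} describe the MSE version of \TQ as EDEN with a fixed scale.

\paragraph{Earlier proofs of the distortion bound.}
The argument in~\cite{tq} derives the Beta density of a rotated coordinate and replaces it by its Gaussian limit. It then treats $b\le4$ numerically and uses \eqref{eq:pd} as an inequality for $b>4$. The errors of the two approximations are not estimated. Ann, Lee and Oh~\cite{block} recompute the constants and extend the analysis to blocks of coordinates, again in high dimension and for $b\le4$ or $b$ large.

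The closest work is that of Feng, Indyk, Kapralov, Krachun and Prokhorov~\cite{dash}, continued by Lin, Mirrokni and Woodruff~\cite{lmw}. Feng et al.\ prove the bound $(\frac{\sqrt3\pi}{2}+o(1))\,4^{-b}$ as $b\to\infty$, uniformly in $d$, for a randomly shifted version of the compander that we use. They linearize the compander on a central interval that grows with $b$ and estimate the tails separately. Their result also covers randomized Hadamard transforms, which ours does not. For uniform rotations, our argument removes the shift, the linearization, the tail estimate and the $o(1)$. We know of no earlier complete proof of the stated bound for every $b$ and $d$.

\subsection{Overview of Techniques and Contributions}

\paragraph{From the sphere to the Gaussian.}
A Gaussian vector is a uniform unit vector multiplied by an independent length. Knowing that length can only help a quantizer. Hence the MSE of \TQ is at most the optimal Gaussian scalar error in every dimension (Lemma~\ref{lem:sphere}), and the Beta density is never needed.

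\paragraph{A cubic bound on each cell.}
High-resolution theory approximates the error integrand on a cell by $u^2$, where $u$ is the companded distance from the reconstruction point. We show that the integrand is \emph{at most} $u^2+\kappa u^3$, for a constant $\kappa$ that depends on the cell. Since $u$ ranges over a symmetric interval, $\kappa$ drops out and never has to be estimated, even on the unbounded cells (Lemma~\ref{lem:gauss}).

The ingredients are classical: the polar decomposition of a Gaussian vector, the compander of~\cite{bennett,pd}, a Hermite--Hadamard type inequality, and the concavity of a log-concave density as a function of its quantile (see Bobkov~\cite{bobkov}). Our contribution is to combine them so that no remainder is left. We prove both inequalities where they are used.

\paragraph{Consequences.}
The two lemmas give the main theorem (Theorem~\ref{thm:mse}). For completeness, Section~\ref{sec:prod} deduces the inner product guarantee in the same way as~\cite{tq}. Section~\ref{sec:lower} discusses the separate lower bound of~\cite{tq}, which needs a correction. The main theorem depends on neither section.

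\section{Preliminaries}

Vectors and matrices are set in boldface, and $\norm{\cdot}$ is the Euclidean norm. For a square-integrable real random variable $W$ and an integer $N\ge1$, the optimal $N$-level error is
\[
\Ccal(W,N):=\inf_{c_1,\dots,c_N\in\RR}\ \E\min_{k}\,(W-c_k)^2 .
\]
Rescaling the levels shows that $\Ccal(rW,N)=r^2\,\Ccal(W,N)$ for every constant $r>0$.

Throughout, $X$ is the first coordinate of a uniform point of $\Sph$, and $Z\sim\Ncal(0,1)$. By rotation invariance, the direction of a standard Gaussian vector in $\RR^d$ is uniform and is independent of its length $R$. We may therefore take
\[
Z=RX,\qquad R\text{ independent of }X,\qquad \E R^2=d .
\]

\begin{lemma}[the sphere is no harder than the Gaussian]\label{lem:sphere}
For all $d,N\ge1$ we have $d\cdot\Ccal(X,N)\le\Ccal(Z,N)$.
\end{lemma}
\begin{proof}
For any levels $c_1,\dots,c_N$, independence and rescaling give
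\[
\E\Big[\min_k\,(RX-c_k)^2\ \Big|\ R\Big]\ge R^2\,\Ccal(X,N).
\]
Take expectations, and then the infimum over the levels.
\end{proof}

\subsection{Companding a Gaussian}

\begin{lemma}[Gaussian error for every number of levels]\label{lem:gauss}
For all $N\ge1$ we have $\Ccal(Z,N)\le\frac{\sqrt3\pi}{2}\cdot\frac1{N^2}$.
\end{lemma}
\begin{proof}
Let $g(z)=e^{-z^2/6}/\sqrt{6\pi}$ be the density of $\Ncal(0,3)$, and let $G$ be its distribution function. The density of $Z$ is $6\sqrt3\pi\cdot g^3$.

Fix $c,z\in\RR$ and put $u=G(z)-G(c)$. For $t$ between $c$ and $z$, concavity of $\log g$ gives $g(t)\,g(c+z-t)\ge g(c)\,g(z)$. By the AM--GM inequality,
\begin{equation}\label{eq:chord}
|u|=\left|\int_c^z\frac{g(t)+g(c+z-t)}{2}\,dt\right|\ \ge\ |z-c|\sqrt{g(c)\,g(z)} .
\end{equation}
Next, $g'(t)=-t\,g(t)/3$, and $\int_c^z(t-c)\,g(t)\,dt\ge0$ whether $z\ge c$ or $z<c$. Hence
\begin{equation}\label{eq:tangent}
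g(z)=g(c)-\frac13\int_c^z t\,g(t)\,dt\ \le\ g(c)-\frac c3\,u .
\end{equation}
Applying \eqref{eq:chord} and then \eqref{eq:tangent}, we obtain
\begin{equation}\label{eq:cubic}
(z-c)^2g(z)^2\ \le\ u^2\,\frac{g(z)}{g(c)}\ \le\ u^2+\kappa(c)\,u^3,
\qquad\text{where }\kappa(c):=-\frac{c}{3g(c)} .
\end{equation}

For $k=1,\dots,N$, define the cell $I_k=\{z:\frac{k-1}N<G(z)\le\frac kN\}$ and the level $c_k=G^{-1}\big(\frac{k-1/2}{N}\big)$. On $I_k$ we substitute $u=G(z)-G(c_k)$, so that $du=g(z)\,dz$ and $u$ runs from $-\frac1{2N}$ to $\frac1{2N}$. By \eqref{eq:cubic},
\[
\int_{I_k}(z-c_k)^2g(z)^3\,dz\ \le\ \int_{-1/(2N)}^{1/(2N)}\big(u^2+\kappa(c_k)\,u^3\big)\,du=\frac1{12N^3}.
\]
The $N$ cells partition $\RR$, so $\Ccal(Z,N)\le6\sqrt3\pi\cdot N\cdot\frac1{12N^3}=\frac{\sqrt3\pi}{2N^2}$.
\end{proof}

\section{\TQ: Distortion Guarantees}

We take the MSE quantizer first, then the inner product quantizer built on it, and finally the lower bound.

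\subsection{MSE Optimal \TQ}

Algorithm~\ref{alg:mse} restates the quantizer of~\cite{tq}. Its optimal codebook exists: since $|X|\le1$, clipping the levels to $[-1,1]$ does not increase the error, and the error is a continuous function of the levels on the compact set $[-1,1]^{2^b}$.

\begin{algorithm}[ht]
\caption{\TQ for MSE, from~\cite{tq}}\label{alg:mse}
\begin{algorithmic}[1]
\STATE \textbf{Setup:} draw a uniformly random orthogonal matrix $\mPi\in\RR^{d\times d}$, and fix levels $c_1,\dots,c_{2^b}\in[-1,1]$ that attain $\Ccal(X,2^b)$.
\STATE \textbf{Quantize $\vx$:} for each $j\le d$, store the index $k_j$ of a level nearest to $(\mPi\vx)_j$.
\STATE \textbf{Dequantize:} return $\tilde\vx=\mPi^\top(c_{k_1},\dots,c_{k_d})^\top$.
\end{algorithmic}
\end{algorithm}

Write $\Delta_b:=\Ccal(Z,2^b)$ for the Gaussian Lloyd--Max error. The first item below is the bound of \cite[Theorem~1]{tq}. The second is a quantitative form of the approximate values listed in that theorem.

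\begin{theorem}[MSE guarantee]\label{thm:mse}
For all integers $d\ge1$ and $b\ge0$ and every $\vx\in\Sph$, Algorithm~\ref{alg:mse} satisfies:
\begin{itemize}
\item $\displaystyle \Dmse\le\Delta_b\le\frac{\sqrt3\pi}{2}\cdot\frac1{4^b}$.
\item $\sqrt{\Dmse}\ge\sqrt{\Delta_b}-\sqrt{2/d}$. In particular, $\Dmse\to\Delta_b$ as $d\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
The vector $\mPi\vx$ is uniform on $\Sph$, so each of its coordinates is distributed as $X$. Since $\mPi$ preserves norms, Lemmas~\ref{lem:sphere} and~\ref{lem:gauss} give
\[
\Dmse=\sum_{j=1}^d\E\min_k\big((\mPi\vx)_j-c_k\big)^2=d\cdot\Ccal(X,2^b)\le\Delta_b\le\frac{\sqrt3\pi}{2}\cdot\frac1{4^b}.
\]

For the second item, quantize $Z=RX$ with the levels $\sqrt d\,c_k$. We have
\[
\min_k|Z-\sqrt d\,c_k|\le\sqrt d\,\min_k|X-c_k|+|R-\sqrt d|\,|X| .
\]
In $L^2$, the left side has norm at least $\sqrt{\Delta_b}$, and the first term on the right has norm $\sqrt{\Dmse}$. The last term has norm at most $\sqrt{2/d}$, because $\E X^2=1/d$ and $\E(R-\sqrt d)^2\le\E(R^2-d)^2/d=2$. The triangle inequality finishes the proof.
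\end{proof}

\paragraph{Small bit-widths.}
We have $\Delta_0=1$ and $\Delta_1=1-2/\pi$. The standard numerical values (see~\cite{max} and \cite[Appendix~D.3]{block}) are
\[
\Delta_1,\ \Delta_2,\ \Delta_3,\ \Delta_4\ \approx\ 0.3634,\ \ 0.1175,\ \ 0.0345,\ \ 0.0095 .
\]
The figures $0.36$, $0.117$, $0.03$, $0.009$ in~\cite{tq} are truncations of these. Theorem~\ref{thm:mse} shows that $\Delta_b$ is both the high-dimensional limit of the MSE and an upper bound in each dimension. The decimals are quoted only to evaluate $\Delta_b$, and no proof here uses them.

\paragraph{Sharpness.}
The Panter--Dite limit theorem~\cite{bw,gl} says that $4^b\Delta_b\to\sqrt3\pi/2$ as $b\to\infty$. By the second item, no smaller constant can hold for Algorithm~\ref{alg:mse} for all $b$ and $d$.

\subsection{Inner-product Optimal \TQ}\label{sec:prod}

The second quantizer of~\cite{tq} runs Algorithm~\ref{alg:mse} with bit-width $b-1$, obtaining $\tilde\vx_0$ and the residual $\vr=\vx-\tilde\vx_0$. It also stores the real number $\norm{\vr}$ and the $d$ bits $\operatorname{sign}(\mS\vr)$. Here $\mS$ is a $d\times d$ matrix of independent $\Ncal(0,1)$ entries, independent of $\mPi$. This second stage is the QJL transform of Zandieh, Daliri and Han~\cite{qjl}. The output is
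\[
\tilde\vx=\tilde\vx_0+\frac{\sqrt{\pi/2}}{d}\,\norm{\vr}\,\mS^\top\operatorname{sign}(\mS\vr).
\]
The following proof is the calculation of~\cite{qjl,tq}, with Theorem~\ref{thm:mse} as its input.

\begin{theorem}[inner product guarantee]\label{thm:prod}
For all integers $d,b\ge1$, every $\vx\in\Sph$ and every $\vy\in\RR^d$, this quantizer satisfies:
\begin{itemize}
\item $\E\ip{\vy}{\tilde\vx}=\ip{\vy}{\vx}$.
\item $\displaystyle\Dprod\le\frac{\pi\Delta_{b-1}}{2}\cdot\frac{\norm{\vy}^2}{d}\le\frac{\sqrt3\pi^2\norm{\vy}^2}{d}\cdot\frac1{4^b}$.
\end{itemize}
\end{theorem}
\begin{proof}
Condition on $\mPi$, which fixes $\vr$. If $\vs_1,\dots,\vs_d$ are the rows of $\mS$, then $\ip{\vy}{\tilde\vx-\tilde\vx_0}$ is the average of the $d$ independent variables
\[
\xi_i=\sqrt{\pi/2}\,\norm{\vr}\,\ip{\vs_i}{\vy}\operatorname{sign}\ip{\vs_i}{\vr}.
\]
Each has second moment $\frac\pi2\norm{\vr}^2\norm{\vy}^2$ and mean $\ip{\vy}{\vr}$. To compute the mean when $\vr\ne0$, split $\vy$ into components parallel and orthogonal to $\vr$. The orthogonal one contributes zero by independence, and the parallel one contributes $\sqrt{\pi/2}\,\ip{\vy}{\vr}\,\E|Z|=\ip{\vy}{\vr}$. Averaging over $\mPi$ gives the first item, and also
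\begin{equation}\label{eq:prod}
d\cdot\Dprod=\frac\pi2\norm{\vy}^2\,\E\norm{\vr}^2-\E\ip{\vy}{\vr}^2 .
\end{equation}
The second item follows from Theorem~\ref{thm:mse} with bit-width $b-1$.
\end{proof}

For $b=1,2,3,4$, the coefficient $\frac\pi2\Delta_{b-1}$ is about $1.57$, $0.57$, $0.18$, $0.054$. It is also the limit of $d\cdot\Dprod$ for the worst unit query as $d\to\infty$. This follows from \eqref{eq:prod} and Theorem~\ref{thm:mse}, since some standard basis vector $\ve_j$ has $\E\ip{\ve_j}{\vr}^2\le1/d$. The slightly smaller figures $0.56$ and $0.047$ in~\cite{tq} are what one gets by multiplying the truncated values $0.36$ and $0.03$ by $\pi/2$.

\subsection{Lower Bounds}\label{sec:lower}

Theorem~3 of~\cite{tq} asserts that every quantizer has $\Dmse\ge4^{-b}$ on some input. This is false as stated. For $d=2$ and $b=1$, the levels $\pm\E|X|=\pm2/\pi$ show that Algorithm~\ref{alg:mse} itself has $\Dmse\le1-8/\pi^2<1/4$. The argument in~\cite{tq} applies an entropy bound for densities on $\RR^d$ to the sphere, which has dimension $d-1$. Ann, Lee and Oh~\cite{block} corrected the bound and identified the order $4^{-bd/(d-1)}$. The standard volume argument gives the following version, which tends to $4^{-b}$ as $d\to\infty$ with $b$ fixed.

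\begin{theorem}[lower bound on distortion]
Let $d\ge2$. For every randomized quantizer of bit-width $b$ there are $\vx,\vy\in\Sph$ such that
\[
\Dmse\ge\frac{d-1}{d+1}\cdot4^{-bd/(d-1)}
\qquad\text{and}\qquad
\Dprod\ge\frac{\Dmse}{d}.
\]
\end{theorem}
\begin{proof}
A ball $B$ of radius $t$ covers at most a fraction $t^{d-1}$ of $\Sph$. Indeed, the covered part lies on the boundary of the intersection of $B$ with the unit ball, and a convex body contained in $B$ has no more surface area than $B$.

Fix the randomness of the quantizer, so that it has at most $2^{bd}$ possible outputs, and draw $\vx$ uniformly from $\Sph$. With $\tau=2^{-bd/(d-1)}$, the union bound gives $\Pr[\norm{\vx-\tilde\vx}\le t]\le(t/\tau)^{d-1}$. Therefore
\[
\E\norm{\vx-\tilde\vx}^2\ge\int_0^\tau2t\,\big(1-(t/\tau)^{d-1}\big)\,dt=\frac{d-1}{d+1}\,\tau^2 .
\]
This remains true after averaging over the quantizer's randomness, so it holds for some fixed $\vx$. For that input $\Dmse=\sum_j\E\ip{\ve_j}{\vx-\tilde\vx}^2$, and we take $\vy$ to be the $\ve_j$ with the largest term.
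\end{proof}

\end{document}
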